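\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\bullet$\medskip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{\bf On semidefinite characterizations of coercivity of polynomials: a Hilbert-type theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For even $d$ we determine when coercivity of real polynomials of degree at most $d$ in $n$ variables can be characterized by a linear matrix inequality in the coefficients and in auxiliary variables. This is possible if and only if $n\le2$, $d=2$ or $(n,d)=(3,4)$. For $n=2$ we give an explicit sum-of-squares criterion of size polynomial in $d$. In all remaining cases, with the possible exceptions $(3,6)$ and $(4,4)$, not even countably many sufficient conditions of this form capture all coercive polynomials. For boundedness from below the same dichotomy holds without exceptions. On a semialgebraic set of dimension at most two at infinity, one linear matrix inequality characterizes coercivity in each degree. If this dimension is at least three, countably many do not suffice once the degree is large.
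\end{abstract}

\section{Introduction}

We write $\R[x]_d$ for the space of real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$ and $\|\cdot\|$ for the Euclidean norm. A polynomial $f$ is \emph{coercive} on $S\subseteq\R^n$ if all sets $\{x\in S\,|\ f(x)\le c\}$ are bounded. This is the usual hypothesis for securing a global minimizer on a closed unbounded set \cite{JLL,AZ}, and for $f=\|F\|^2$ it expresses properness of a polynomial map $F$ \cite{BS2}. Bajbar and Stein \cite{BS} and Bajbar and Sekiguchi \cite{BSe} obtained sufficient conditions from the Newton polytope at infinity. These conditions are exact for gem regular polynomials and for circuit polynomials, but not in general. The last section of \cite{BSe} asks for larger classes in which coercivity can be verified tractably, proposes sums of coercive circuits as a candidate, and calls for a structural comparison of the coercive polynomials with the non-negative ones.

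We study these questions for all conditions that can be written as a linear matrix inequality in the coefficients of $f$ and in auxiliary variables. For $S=\R^n$ and even $d$ the following table shows when such conditions can describe coercivity completely.
\begin{center}
\begin{tabular}{l|c|c}
 & one condition & countably many conditions\\ \hline
$n\le 2$, or $d=2$, or $(n,d)=(3,4)$ & yes & yes\\
$(n,d)=(3,6)$ or $(4,4)$ & no & left open\\
all other $(n,d)$ & no & no
\end{tabular}
\end{center}
In this sense coercivity is strictly easier than non-negativity. By a theorem of Scheiderer, recalled below, non-negativity has no semidefinite description for bivariate polynomials of degree $d\ge6$ or for quartics in three variables. His theorem also gives the negative entries of the column ``one condition''. Our contribution is the positive result for $n=2$ and for $(3,4)$, the negative entry in the last column, and the extension to semialgebraic sets $S$.

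The article is organized in the following way. The rest of this section collects the earlier results that we use. Section \ref{sec:main} begins with an explicit criterion in the plane (Theorem \ref{thm:plane}). After some preparation we prove the classification above (Theorem \ref{thm:main}) and its counterpart for semialgebraic sets (Theorem \ref{thm:sets}). Proposition \ref{prop:blocks} shows that circuit-based conditions are incomplete already for bivariate quartics. Section \ref{sec:fin} discusses the scope of the results.

For semialgebraic $S\subseteq\R^n$ we consider the convex sets
\[
\C_d(S):=\{f\in\R[x]_d\,|\ f\text{ is coercive on }S\}\ \subseteq\ \B_d(S):=\{f\in\R[x]_d\,|\ \inf\nolimits_Sf>-\infty\},
\]
and we put $\C_{n,d}:=\C_d(\R^n)$ and $\B_{n,d}:=\B_d(\R^n)$.

\begin{definition}[Spectrahedral shadow]
A subset $Q$ of a finite-dimensional real vector space is a (spectrahedral) \emph{shadow} if it is the projection to the $f$-space of a set
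\[
\widetilde Q=\{(f,y)\,|\ A(f,y)\succeq0\},
\]
where $A$ is an affine map into the real symmetric matrices of some size. It has \emph{block size} $b$ if $A$ can be chosen block diagonal with blocks of size at most $b$.
\end{definition}

Shadows need not be closed. They are stable under products, finite intersections, affine images and preimages, passage to the dual cone (see \cite{SchS}), and convex hulls of finite unions \cite{NS}. Sums of squares of bounded degree form a shadow. A \emph{face} of a convex set is a convex subset which contains every segment of the set whose relative interior it meets. By \cite{RG}, the face of $\widetilde Q$ having $(f_0,y_0)$ in its relative interior is
\begin{equation}\label{eq:face}
\{(f,y)\in\widetilde Q\,|\ \ker A(f_0,y_0)\subseteq\ker A(f,y)\}.
\end{equation}

\begin{theorem}[Non-negative forms, \mbox{\cite{Hil}}, \mbox{\cite[Cor. 4.25]{SchS}}]\label{thm:forms}
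Let $d\ge2$ be even. If $n\le2$, $d=2$ or $(n,d)=(3,4)$, then every non-negative form of degree $d$ in $n$ variables is a sum of squares. In all other cases the cone of these forms is not a shadow.
\end{theorem}

\begin{theorem}[Convex hulls of curves, \mbox{\cite[Th. 6.1]{SchC}}]\label{thm:curves}
The closed convex hull of a semialgebraic set of dimension at most one is a shadow.
\end{theorem}

\begin{theorem}[Sums of squares]\label{thm:sos}\
\begin{itemize}
\item[a)] Every non-negative polynomial in $\R[s,t]$ is a sum of squares in $\R(t)[s]$ \emph{\cite{Lan}}.
\item[b)] Every non-negative analytic germ in two variables is a sum of squares of analytic germs \emph{\cite{BR}}.
\item[c)] Every non-negative quartic form in four variables with infinitely many real projective zeros is a sum of squares \emph{\cite{CLR}}.
\item[d)] For all $m,k$ there are $j,N\ge1$ with the following property. If $r$ and $h_1,\dots,h_l$ belong to $\R[u_1,\dots,u_m]_k$ and $r$ vanishes on the common real zeros of the $h_i$, then $r^{2^j}+\sigma=\sum_ih_ig_i$, where $\sigma$ is a sum of squares and $r^{2^j},\sigma,h_i,g_i$ have degree at most $N$ \emph{\cite{LPR}}.
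\end{itemize}
\end{theorem}

We freely use the standard facts on semialgebraic sets from \cite{BCR}: quantifier elimination, semialgebraic choice, uniform bounds for finite fibres, Puiseux expansions, and analyticity of semialgebraic functions on a dense open set. A \emph{Nash function} is an analytic semialgebraic function. Resolution of singularities \cite{Hir} is needed only in Theorem \ref{thm:sets}.

\section{Main results}\label{sec:main}

A non-negative bivariate polynomial becomes a sum of squares after multiplication by a power of $1+\|x\|^2$ \cite[Cor. 3.12]{Sch06}; see \cite{SW} for a related result on the cylinder. By Theorem \ref{thm:forms}, for $d\geq 6$ the exponent cannot be bounded in terms of $d$. Our first result shows that a fixed multiplier suffices if terms that do not matter at infinity are ignored.

\begin{theorem}[Characterization of coercivity in the plane]\label{thm:plane}
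Let $n=2$, let $d\ge2$ be even and let $f\in\R[x]_d$.
\begin{itemize}
\item[a)] $f$ is bounded from below if and only if there is a sum of squares $\sigma\in\R[x]_{3d}$ with
\[
\deg\big(\|x\|^{2d}f-\sigma\big)\le2d .
\]
\item[b)] $f$ is coercive if and only if $f(\|x\|^{2d-2}x)-\|x\|^2$ satisfies the condition in a) with $d(2d-1)$ in place of $d$.
\end{itemize}
Hence $\B_{2,d}$ and $\C_{2,d}$ are shadows, described by linear equations and one positive semidefinite matrix of size $O(d^2)$ and $O(d^4)$, respectively.
\end{theorem}

\proof a) If $\rho:=\|x\|^{2d}f-\sigma$ has degree at most $2d$, then $f\ge\rho/\|x\|^{2d}$, and the right-hand side is bounded for $\|x\|\ge1$.

For the converse we may add a constant and assume $f\ge0$. Put $k:=d/2$ and
\[
T(\theta,t):=t^df(t^{-1}\cos\theta,\,t^{-1}\sin\theta).
\]
This is a polynomial in $t$ whose coefficients are trigonometric polynomials of degree at most $d$, and $T\ge0$ on $\R^2$. With $s=\tan(\theta/2)$, multiplication by $(1+s^2)^m$ identifies the trigonometric polynomials of degree at most $m$ with $\R[s]_{2m}$. By Theorem \ref{thm:sos} a), $(1+s^2)^dT$ is a sum of squares of elements of $\R(t)[s]$. Since leading terms of real squares cannot cancel, these elements have degree at most $d$ in $s$ and no pole at $t=0$. Dividing them by $(1+s^2)^k$ and truncating their Taylor series in $t$ gives
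\begin{equation}\label{eq:T}
T=\sum_iH_i^2+t^dE .
\end{equation}
Here $E$ and the $H_i$ are polynomials in $t$ with trigonometric coefficients, and each $H_i$ has degree less than $d$ in $t$ and trigonometric degree at most $k$.

Put $x=r(\cos\theta,\sin\theta)$ and $t=1/r$, where $r\ne0$ may have either sign. Then $r^{3k}H_i$ is a linear combination of functions $r^m\cos l\theta$ and $r^m\sin l\theta$ with $0\le l\le k<m$. Such a function is a polynomial in $x$ if $m-l$ is even, and $r$ times a polynomial in $x$ otherwise. So $r^{3k}H_i=P_i(x)+rP_i'(x)$ with $P_i,P_i'\in\R[x]$. Let $\sigma:=\sum_i(P_i^2+\|x\|^2P_i'^2)$. Multiplying \eqref{eq:T} by $r^{3d}$ yields
\[
\|x\|^{2d}f-\sigma-2r\sum_iP_iP_i'=O(r^{2d})\qquad(|r|\to\infty),
\]
uniformly in $\theta$. The pairs $(r,\theta)$ and $(-r,\theta+\pi)$ give the same point $x$. Adding the two estimates, we see that the polynomial $\|x\|^{2d}f-\sigma$ is $O(\|x\|^{2d})$. Thus its degree is at most $2d$, and $\deg\sigma\le3d$.

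b) The map $x\mapsto\|x\|^{2d-2}x$ is a bijection of $\R^2$. By a), the condition in b) therefore says that $f(x)-\|x\|^{2/(2d-1)}$ is bounded from below. This implies coercivity.

Conversely, let $f$ be coercive and choose a minimizer $\eta(r)$ of $f(r,\cdot)$ semialgebraically in $r$. The polynomial $\partial f/\partial x_2$ is nonzero, has degree at most $d-1$ and vanishes at $(r,\eta(r))$. Hence for large $r$ the function $\eta$ is a Laurent series in $r^{-1/e}$ with $1\le e\le d-1$. So is $f(r,\eta(r))$. Since it tends to $+\infty$, it is eventually at least $\varepsilon r^{1/(d-1)}$ for some $\varepsilon>0$. The same argument applies with $-x_1$ or $\pm x_2$ in place of $x_1$. Thus $f(x)\ge\varepsilon'\|x\|^{1/(d-1)}$ for large $\|x\|$ and some $\varepsilon'>0$. As $1/(d-1)>2/(2d-1)$, the condition follows.

The last assertion is obtained by writing $\sigma$ with a Gram matrix. \qed

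The next two polynomials show that plain sums of squares do not suffice for $\C_{2,6}$ or $\C_{3,4}$. They will also drive the negative results. The use of a linear relation between point evaluations goes back to Hilbert; see \cite{Ble}.

\begin{example}\label{ex:lines}\rm
Let $g_i:=h_i+q_i$, where
\begin{align*}
h_1&=x_1^2x_2^2(x_1-x_2)^2,&q_1&=x_1^2+3x_1x_2+x_2^2,\\
h_2&=(x_1^2-x_2^2)^2+(x_2^2-x_3^2)^2,&q_2&=4(x_1+x_2+x_3)^2-x_1^2-x_2^2-x_3^2 .
\end{align*}
The zero set $Z_i\subseteq\R^{i+1}$ of $h_i$ is the union of the lines spanned by vectors $v_0,\dots,v_{i+1}$ with sum zero. These are $(1,1)$, $(-1,0)$, $(0,-1)$ for $i=1$, and $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$ for $i=2$. One has $q_1(v_0)=5$, $q_2(v_0)=33$ and $q_i(v_l)=1$ for $l\ge1$. So $q_i\ge\varepsilon\|x\|^2$ on a conic neighbourhood of $Z_i$, and $h_i$ dominates $q_i$ at infinity outside of it. Hence $g_i$ is coercive on $\R^{i+1}$.

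Because $\sqrt5>2$ and $\sqrt{33}>3$, the triangle inequality shows that no linear map $L$ into a Euclidean space has $\|Lv_l\|^2=q_i(v_l)$ for all $l$. If $g_i+c=\|p\|^2$ for a constant $c$ and a polynomial map $p$, then $p$ is affine on each of the lines, and its derivative $Dp(0)$ is such a map. So $g_i+c$ is never a sum of squares. Similarly:
\begin{itemize}
\item[$(*)$] If $\omega$ is continuous with $\omega(0)>0$, then no analytic map $p$ defined near $0$ satisfies $\|p\|^2=\omega q_i$ on $Z_i$ near $0$.
\end{itemize}
Indeed, we would have $p(0)=0$ and could take $L=\omega(0)^{-1/2}Dp(0)$.
\end{example}

To go beyond the plane we need to impose conditions on a polynomial at points which depend on the polynomial itself. The following lemma allows this. It builds on Netzer's work on removing faces from shadows \cite{Net}, and the relation $\rightsquigarrow$ in its proof is modelled on Ramana's exact dual \cite{Ram}.

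\begin{lemma}[Equations along faces]\label{lem:faces}
Let $Q$ be a shadow, and let faces $\Phi_\tau$ of $Q$ and affine functions $\lambda_\tau$ form semialgebraic families with a common parameter $\tau$. Then
\[
Q':=\{f\in Q\,|\ \lambda_\tau(f)=0\text{ for all }\tau\text{ with }f\in\Phi_\tau\}
\]
is a shadow.
\end{lemma}

\proof For semialgebraic $T\subseteq\R^m$ let $\mathcal Z_k(T)$ be the set of pairs $(p,r)$ of elements of $\R[u]_k$ such that $p$ is a sum of squares and $r$ vanishes at all zeros of $p$ in $T$. We first show that $\mathcal Z_k(T)$ is a shadow.

Suppose $T=\R^m$ and take $j,N$ from Theorem \ref{thm:sos} d). Write $p\rightsquigarrow r$ if $p=\sum_ia_i^2$ and $r=\sum_ia_ib_i$ for some $a_i,b_i\in\R[u]_N$. This relation is a shadow: it is the linear image of the cone of matrices $\sum_iw_iw_i^\top$, where $w_i$ is the coefficient vector of $(a_i,b_i)$. If $p\rightsquigarrow r$, then every real zero of $p$ is a zero of $r$. Conversely, for $(p,r)\in\mathcal Z_k(\R^m)$ Theorem \ref{thm:sos} d) gives a chain
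\[
p\ \rightsquigarrow\ r^{2^j}+\sigma\ \rightsquigarrow\ r^{2^{j-1}}\ \rightsquigarrow\ \cdots\ \rightsquigarrow\ r .
\]
So $\mathcal Z_k(\R^m)$ consists of the pairs in $\R[u]_k$ that are joined by a chain of $j+1$ arrows, and it is a shadow. A general $T$ is the projection of the real zero set of a polynomial $w$ in further variables. For a sum of squares $p$, the condition on $(p,r)$ then says that $r$ vanishes at all real zeros of $p+w^2$. This reduces the claim to the first case.

Now let $A$ and $\widetilde Q$ represent $Q$. The preimage of a nonempty $\Phi_\tau$ in $\widetilde Q$ is a face. By \eqref{eq:face} it equals $\{(f,y)\in\widetilde Q\,|\ A(f,y)U=0\}$ for some square matrix $U$. Let $T$ be the semialgebraic set of all pairs $(U,\lambda_\tau)$ that arise in this way. For $(f,y)\in\widetilde Q$ consider the polynomials
\[
p_{f,y}(U,\lambda):=\tr\big(U^\top A(f,y)U\big),\qquad r_f(U,\lambda):=\lambda(f)
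\]
in the entries of $U$ and the coefficients of $\lambda$. They depend affinely on $(f,y)$, and $p_{f,y}$ is a sum of squares which vanishes exactly if $A(f,y)U=0$. Therefore $Q'$ is the projection of the shadow $\{(f,y)\in\widetilde Q\,|\ (p_{f,y},r_f)\in\mathcal Z_2(T)\}$. \qed

\begin{proposition}[From boundedness to coercivity]\label{prop:BC}
If $S$ is semialgebraic and $Q\subseteq\B_d(S)$ is a shadow, then $Q\cap\C_d(S)$ is a shadow.
\end{proposition}

\proof Let $\tau=(g,c)$ range over the pairs in $\R[x]_d\times\R$ for which $S_\tau:=\{x\in S\,|\ g(x)\le c\}$ is unbounded. Let $\Phi_\tau$ be the set of $f\in Q$ that are bounded on $S_\tau$. These sets form a semialgebraic family. They are faces because all elements of $Q$ are bounded from below on $S$. Their union is $Q\setminus\C_d(S)$. Apply Lemma \ref{lem:faces} with $\lambda_\tau=1$. \qed

In particular, the coercive sums of squares of a given degree form a shadow in every dimension. The next lemma is the main step of the positive results. It turns local sum-of-squares certificates at finitely many unknown points into one semidefinite condition.

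\begin{lemma}[Localization]\label{lem:local}
Let $W$ be a finite-dimensional space of Nash functions on an open semialgebraic set $\Omega\subseteq\R^m$, let $\Gamma\subseteq\Omega$ be semialgebraic, and assume that $Q:=\{g\in W\,|\ g\ge0\text{ on }\Gamma\}$ is a shadow. Then there is a shadow $Q'\subseteq W$ such that
\begin{itemize}
\item[i)] every $g\in Q'$ is non-negative on some neighbourhood of $\Gamma$;
\item[ii)] $Q'$ contains each $g\in Q$ that has only finitely many zeros on $\Gamma$ and whose Taylor series at each of them is a sum of squares of power series.
\end{itemize}
\end{lemma}

\proof We claim that there is an $N$ such that, for all $g\in W$ and $a\in\Gamma$,
\begin{equation}\label{eq:det}
g(a+u)\ge-O(\|u\|^N)\ \text{ as }u\to0\qquad\Longrightarrow\qquad g\ge0\text{ near }a .
\end{equation}
For $r>0$ such that the closed ball of radius $r$ about $a$ lies in $\Omega$, put $\mu_{g,a}(r):=\max\{0,-\min_{\|u\|\le r}g(a+u)\}$. The graph of this function of $(g,a,r)$ is described by sign conditions on finitely many polynomials, say of degree at most $\delta$. For fixed $(g,a)$ the graph of $\mu_{g,a}$ has no interior points. So for small $r$ it lies in the zero set of a nonzero bivariate polynomial of degree at most $\delta$. If $\mu_{g,a}$ does not vanish for small $r$, then $\mu_{g,a}(r)\sim cr^\alpha$ with $c>0$. Two monomials of that polynomial must then have the same order along the graph, whence $\alpha\le\delta$. Thus $N:=\delta+1$ satisfies \eqref{eq:det}.

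Let $J_ag$ be the part of degree less than $N$ of the Taylor series of $u\mapsto g(a+u)$. It is linear in $g$ and semialgebraic in $a$. Let $v(u)$ be the vector of monomials of degree less than $N$. For a symmetric matrix $G$ let $\pi(G)$ be the part of degree less than $N$ of $v^\top Gv$. If $J_ag=\pi(G)$ with $G\succeq0$, then $g\ge0$ near $a$ by \eqref{eq:det}.

Let $\kappa$ bound the number of zeros on $\Gamma$ of all $g\in W$ for which this number is finite. Let $\mathcal G$ be the cone of matrix polynomials $G(a)=H(a)^\top H(a)$ of the size of $v$, where $H$ has any number of rows and entries of degree at most $\kappa$ in $a$. It is a linear image of a positive semidefinite cone. Define $Q'$ as the projection to $W$ of
\[
\{(g,G)\in Q\times\mathcal G\,|\ J_ag=\pi(G(a))\text{ for all }a\in\Gamma\text{ with }g(a)=0\}.
\]
Each equation $g(a)=0$ cuts out a face of $Q\times\mathcal G$. Lemma \ref{lem:faces}, applied to the coefficients of $J_ag-\pi(G(a))$, shows that $Q'$ is a shadow. Property i) follows from the previous paragraph.

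Let $g$ be as in ii), with zeros $a_1,\dots,a_l$ on $\Gamma$, $l\le\kappa$. Truncating the power series gives $G_i\succeq0$ with $J_{a_i}g=\pi(G_i)$. Choose polynomials $\ell_i$ of degree at most $\kappa$ with $\ell_i(a_i)=1$ and $\ell_i(a_j)=0$ for $j\ne i$. Then $G(a):=\sum_i\ell_i(a)^2G_i$ shows that $g\in Q'$. \qed

For the negative results we use the factorization argument of \cite{GPT,SchS}, in the analytic form of \cite{Faw}. We apply it to an inequality that holds only on a face, namely the sign of a lower-order coefficient when all higher ones vanish. This produces sums of squares on singular sets such as $Z_1$.

\begin{lemma}[Necessary condition along curves]\label{lem:obstr}
Let $U\subseteq\R^m$ be open and semialgebraic. Let $f_s\in\R[x]_d$, $s\in U$, and $\gamma_a:(0,\delta)\to S$, $a\in U$, be semialgebraic families, where the coordinates of each $\gamma_a$ are convergent Laurent series in $t$. Write $f(\gamma_a(t))=\sum_ic_i(f,a)t^{-i}$ and fix $j\ge1$. Suppose that a shadow $Q\subseteq\B_d(S)$ contains $f_s$ for a set of $s$ of positive measure. Then there are a nonempty open $U'\subseteq U$ and an analytic map $p$ on $U'\times U'$ with
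\[
c_j(f_s,a)=\|p(s,a)\|^2\quad\text{whenever } s,a\in U'\text{ and }c_i(f_s,a)=0\text{ for all }i>j .
\]
If $Q$ has block size $b$, then each component of $p$ can be taken to be a sum of $b$ products $\varphi(s)\psi(a)$ of analytic functions.
\end{lemma}

\proof Let $A$ and $\widetilde Q$ represent $Q$, where $A$ includes the constant block $(1)$. All $f\in Q$ are bounded from below along $\gamma_a$. Hence
\[
\Phi_a:=\{(f,y)\in\widetilde Q\,|\ f(\gamma_a(t))=O(t^{-j})\text{ as }t\to0\}
\]
is a face of $\widetilde Q$, and on it the linear function $c_j(f,a)=\lim_{t\to0}t^jf(\gamma_a(t))$ is non-negative. We claim that there is a matrix $M\succeq0$ with
\begin{equation}\label{eq:dual}
c_j(f,a)=\tr\big(MA(f,y)\big)\qquad\text{for all }(f,y)\in\Phi_a .
\end{equation}
We may assume $\Phi_a\neq\emptyset$. Let $K$ be the kernel of $A$ at a relative interior point of $\Phi_a$. By \eqref{eq:face}, inside the affine space $\{A(f,y)K=0\}$ the face $\Phi_a$ is defined by the restriction of $A$ to $K^\perp$, and this matrix inequality is strictly feasible. Strong semidefinite duality gives \eqref{eq:dual} up to a non-negative constant, which the block $(1)$ absorbs. We may take $M$ block diagonal like $A$.

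Condition \eqref{eq:dual} is semialgebraic in $(a,M)$, so we can choose $M=M(a)$ semialgebraically. The set $\{s\,|\ f_s\in Q\}$ is semialgebraic of positive measure and thus has interior points. On it we choose $y(s)$ semialgebraically with $A(f_s,y(s))\succeq0$. The positive semidefinite square roots $M(a)^{1/2}$ and $A(f_s,y(s))^{1/2}$ are semialgebraic, hence both analytic on some nonempty open set $U'$. The entries of their product are the components of $p$. \qed

\begin{theorem}[Hilbert-type theorem for coercivity]\label{thm:main}
Let $n\ge1$ and let $d\ge2$ be even. The following are equivalent.
\begin{itemize}
\item[a)] $n\le2$, or $d=2$, or $(n,d)=(3,4)$.
\item[b)] $\C_{n,d}$ is a shadow.
\item[c)] $\B_{n,d}$ is a shadow.
\item[d)] $\B_{n,d}$ is a countable union of shadows.
\end{itemize}
If a) fails and $(n,d)\notin\{(3,6),(4,4)\}$, then no countable family of shadows contained in $\B_{n,d}$ covers $\C_{n,d}$. In particular, $\C_{n,d}$ is then not a countable union of shadows.
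\end{theorem}

\proof {\bf a)\,$\Rightarrow$\,c).} For $n=1$ or $d=2$, the cone $\B_{n,d}$ consists of the sums of squares plus constants. The case $n=2$ is Theorem \ref{thm:plane}.

For $(n,d)=(3,4)$ let $W$ be the space of quartic forms $F(x,z)$ on $\R^3\times\R$ and let $\Gamma:=\{(x,0)\,|\ \|x\|=1\}$. By Hilbert's part of Theorem \ref{thm:forms}, the forms that are non-negative on $\Gamma$ make up a shadow. Let $Q'$ be given by Lemma \ref{lem:local}, and let $\Sigma\subseteq W$ be the cone of sums of squares. We claim that every globally non-negative $F\in W$ lies in $Q'\cup\Sigma$.

If $F$ has infinitely many zeros on $\Gamma$, then $F\in\Sigma$ by Theorem \ref{thm:sos} c). Otherwise it suffices to show that the Taylor series of $F$ at each zero $a\in\Gamma$ is a sum of squares. In linear coordinates with $a=(0,0,0,1)$ we have
\[
F(a+u)=(1+u_4)^4\,\varphi\big((u_1,u_2,u_3)/(1+u_4)\big),
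\]
where $\varphi\ge0$ is a polynomial of degree at most four with $\varphi(0)=0$. Its linear part vanishes. If its quadratic part vanishes too, then so does its cubic part. In that case $\varphi$ is a ternary quartic form and hence a sum of squares. If not, we may assume $\partial^2\varphi/\partial u_1^2(0)>0$. The Morse lemma with parameters gives analytic germs $\xi$ and $\psi$ with $\varphi=\xi^2+\psi(u_2,u_3)$, where $\psi$ is the local minimum of $\varphi$ in $u_1$. So $\psi\ge0$, and Theorem \ref{thm:sos} b) proves the claim.

The set of $f\in\R[x]_4$ such that $z^4(f(x/z)+c)\in\conv(Q'\cup\Sigma)$ for some $c\in\R$ is a shadow. By the claim it contains $\B_{3,4}$. Conversely, every form in $\conv(Q'\cup\Sigma)$ is non-negative near the compact set $\Gamma$. Evaluating it at $(x,1)/\|x\|$ gives $f(x)+c\ge0$ for large $\|x\|$. Thus this shadow is $\B_{3,4}$.

{\bf c)\,$\Rightarrow$\,b)} is Proposition \ref{prop:BC}, and {\bf c)\,$\Rightarrow$\,d)} is trivial.

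{\bf b)\,$\Rightarrow$\,a).} Let $d\ge4$ and let $f^{(i)}$ denote the homogeneous part of degree $i$ of $f$. If $F$ is a non-negative form of degree $d$, then $F+\|x\|^2$ is coercive. Hence $f\mapsto f^{(d)}$ maps $\C_{n,d}$ onto the cone of non-negative forms, and Theorem \ref{thm:forms} applies.

{\bf d)\,$\Rightarrow$\,a) and the last assertion.} For $n'\ge n$ and $d'\geq d$, the sets $\B_{n,d}$ and $\C_{n,d}$ are the preimages of $\B_{n',d'}$ and $\C_{n',d'}$ under the affine map $f\mapsto f+x_{n+1}^2+\dots+x_{n'}^2$. So it suffices to show that none of the five sets listed below is covered by countably many shadows contained in the corresponding $\B_{n,d}$. Choose $c$ with $g_1+c\ge1$ and $g_2+c\ge1$, and take the following element $f$ and index $j$.
\begin{center}
\begin{tabular}{c|l|c}
set & $f$ & $j$\\ \hline
$\B_{3,6}$ & $g_1(x_1,x_2)$ & $2$\\
$\B_{4,4}$ & $g_2(x_1,x_2,x_3)$ & $2$\\
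$\C_{3,8}$ & $\|x\|^2\,(g_1(x_1,x_2)+c)$ & $4$\\
$\C_{4,6}$ & $\|x\|^2\,(g_2(x_1,x_2,x_3)+c)$ & $4$\\
$\C_{5,4}$ & $x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4+\|x\|^2$ & $4$
\end{tabular}
\end{center}
The quartic part in the last row is the Choi--Lam form, which is non-negative but not a sum of squares \cite{CL}. For $s,a\in\R^{n-1}$ put
\[
f_s(x):=f(x_1-s_1x_n,\dots,x_{n-1}-s_{n-1}x_n,x_n),\qquad\gamma_a(t):=(a,1)/t .
\]
Each $f_s$ lies in the listed set, and $c_i(f_s,a)=f^{(i)}(a-s,1)$.

Suppose that a shadow in $\B_{n,d}$ contains $f_s$ for a set of $s$ of positive measure. Apply Lemma \ref{lem:obstr}, fix $s\in U'$ and put $w=a-s$. Then, near $w=0$, the function $f^{(j)}(w,1)$ agrees with a sum of squares of analytic functions on the set $\{w\,|\ f^{(i)}(w,1)=0\text{ for all }i>j\}$. In the first four rows this set is $Z_1$ or $Z_2$, and we contradict $(*)$ with $\omega=1$ or $\omega=1+\|w\|^2$. In the last row the set is $\R^4$, and comparing terms of lowest order makes the Choi--Lam form a sum of squares, again a contradiction. So for any countable family of shadows in $\B_{n,d}$, almost every $f_s$ lies in none of them. \qed

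\begin{remark}\rm
The failure for $n=3$ is not visible in the leading forms, since the non-negative ternary forms of a given degree are a countable union of shadows by \cite[Cor. 3.12]{Sch06}.

The proof also has a consequence for optimization. Consider any sequence of valid lower bounds for $\inf_{\R^3}f$, $f\in\R[x]_8$, of the form $\sup\{\beta\,|\ (f,\beta)\in Q_k\}$ with shadows $Q_k$. The projections of the $Q_k$ lie in $\B_{3,8}$. So for almost every $s$, all these bounds equal $-\infty$ on the coercive polynomial $f_s$ from the third row.
\end{remark}

We turn to constrained problems. The \emph{dimension at infinity} $\dim_\infty S$ is the dimension of $\{x\in S\,|\ \|x\|>R\}$ for large $R$, where $\dim\emptyset=-1$.

\begin{theorem}[Coercivity on semialgebraic sets]\label{thm:sets}
Let $S\subseteq\R^n$ be semialgebraic.
\begin{itemize}
\item[a)] If $\dim_\infty S\le2$, then $\C_d(S)$ and $\B_d(S)$ are shadows for every $d$.
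\item[b)] If $\dim_\infty S\ge3$, then for all sufficiently large $d$ neither $\C_d(S)$ nor $\B_d(S)$ is a countable union of shadows.
\end{itemize}
\end{theorem}

\proof By successively splitting off singular loci, we write $S$ as a finite union of nonempty pieces
\[
S_0=\{x\in Y(\R)\,|\ \eta_1(x)>0,\dots,\eta_l(x)>0\},
\]
where $Y\subseteq\mathbb A^n$ is an irreducible $\R$-variety, the $\eta_i$ are polynomials, and $Y^\circ:=Y\setminus\{\eta_1\cdots\eta_l=0\}$ is nonsingular. Such a piece is a manifold of dimension $\dim Y$. So $\dim_\infty S$ is the largest dimension of an unbounded piece.

a) We first treat a local model. Let $W$ be a finite-dimensional space of Nash functions on $\Omega=(-2,2)^2$, with coordinates $(u,v)$, and let $\Gamma=[-1,1]\times\{0\}$. We claim that
\begin{equation}\label{eq:K}
K:=\{g\in W\,|\ g\ge0\text{ on a neighbourhood of }\Gamma\}\quad\text{is a shadow.}
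\end{equation}
Let $W_j$ be the space of Nash functions $h$ on $\Omega$ with $v^{2j}h\in W$. It is zero for large $j$. The evaluations at the points of $\Gamma$ form a semialgebraic subset of dimension at most one of the dual space of $W_j$. By Theorem \ref{thm:curves} and duality, $\{h\in W_j\,|\ h\ge0\text{ on }\Gamma\}$ is a shadow. Lemma \ref{lem:local} gives shadows $Q_j'\subseteq W_j$ with $v^{2j}Q_j'\subseteq K$.

A nonzero $g\in K$ vanishes to some even order $2j\geq 0$ along $v=0$. Then $h=g/v^{2j}$ is non-negative near $\Gamma$ and has finitely many zeros on $\Gamma$. By Theorem \ref{thm:sos} b), $h\in Q_j'$. So the convex set $K$ is a finite union of shadows, which proves \eqref{eq:K}.

By Proposition \ref{prop:BC} it suffices to treat $\B_d(S)$. This is the intersection of the sets $\B_d(S_0)$ over the unbounded pieces, so let $S=S_0$ with $\dim Y\le2$. The affine variety
\[
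V:=\{(x,y)\,|\ x\in Y,\ y_i^2\eta_i(x)=1\text{ for all }i\}\times\mathbb A^{2-\dim Y}
\]
is nonsingular of pure dimension two, and the projection $\psi$ to the $x$-space maps $V(\R)$ onto $S$. Embed $V$ as a dense open subset of a nonsingular projective $\R$-surface $X$ such that $X\setminus V$ is a divisor with strict normal crossings.

Each point of $X(\R)$ has local parameters $u,v$ for which $X\setminus V$ is locally contained in $\{uv=0\}$. For a large integer $m$, all functions $(uv)^{2m}(f\circ\psi)$ with $f\in\R[x]_d$ are regular at the point. After rescaling, $(u,v)$ is a Nash chart onto $\Omega$ in which these functions are Nash and the points with $uv\ne0$ lie in $V(\R)$. Finitely many of the squares $(-1,1)^2$ cover the compact set $X(\R)$. For each of them, impose that for some $c\in\R$ the function $(uv)^{2m}(f\circ\psi+c)$ is non-negative near $[-1,1]\times\{0\}$ and near $\{0\}\times[-1,1]$. By \eqref{eq:K} these conditions define a shadow in $\R[x]_d$.

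This shadow contains $\B_d(S)$ by continuity. Conversely, the conditions imply that $f\circ\psi$ is bounded from below on each set $\{(u,v)\in[-1,1]^2\,|\ uv\ne0\}$. The union of these sets is dense in $V(\R)$, so $f\in\B_d(S)$.

b) Let $S_0$ be an unbounded piece with $m:=\dim Y\ge3$. Choose a nonsingular projective compactification $X$ of $Y^\circ$ such that $Y^\circ\to\mathbb A^n$ extends to a morphism $X\to\mathbb P^n$ and $D:=X\setminus Y^\circ$ is a divisor with strict normal crossings. The set $S_0$ is a union of connected components of $X(\R)\setminus D$. Its closure contains a point $o$ above the hyperplane at infinity. So $S_0$ contains one of the local orthants cut out by $D$ at $o$, and one wall of this orthant lies above that hyperplane.

Move $o$ to a general point of this wall. We obtain rational functions $u_1,\dots,u_{m-1},z$ on $Y$ which are local coordinates centred at $o$, such that near $o$ one has $D=\{z=0\}$ and $\{z>0\}\subseteq S_0$. Moreover, $1+\|x\|^2$ is $z^{-2e}$ times a positive analytic function, with an integer $e\ge1$. Write $z=P_0/\Delta$, $u_1=P_1/\Delta$ and $u_2=P_2/\Delta$ with $P_i,\Delta\in\R[x]$. After moving $o$ along the wall once more and recentring the $u_i$, we may assume that $\Delta$ is $z^\nu$ times a unit at $o$, with $\nu\in\mathbb Z$.

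Choose $c$ such that the sextic form $G(w,z):=h_1(w)+z^4q_1(w)+cz^6$ is non-negative, and choose $k\geq 0$ with $N:=2ek-6\nu\ge2e+5$. The polynomials
\[
f_s:=(1+\|x\|^2)^k\,G(P_1-s_1\Delta,\,P_2-s_2\Delta,\,P_0)+\|x\|^2,\qquad s\in\R^2,
\]
are coercive on $\R^n$, and they all lie in $\R[x]_d$ once $d$ is large. For $a\in\R^2$ near $0$ and small $t>0$, let $\gamma_a(t)\in S$ be the point with local coordinates $(a_1,a_2,0,\dots,0,t)$. Then
\[
f_s(\gamma_a(t))=t^{-N}\Big(\omega(a,t)\big(h_1(a-s)+t^4q_1(a-s)\big)+O(t^5)\Big)
\]
with a positive analytic function $\omega$. Put $j:=N-4\ge1$. If $a-s\in Z_1$, then $c_i(f_s,a)=0$ for $i>j$, and $c_j(f_s,a)=\omega(a,0)\,q_1(a-s)$. By Lemma \ref{lem:obstr} and $(*)$, a shadow in $\B_d(S)$ contains $f_s$ only for a null set of $s$ near $0$. So countably many such shadows cannot cover $\C_d(S)$. \qed

Finally we return to circuit polynomials. The bound $d/2+1$ below is the one found by Averkov \cite{Ave} for a single representation of the non-negative univariate polynomials. It persists for countable families.

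\begin{proposition}[Small blocks do not suffice]\label{prop:blocks}
Let $n\ge2$ and let $d\ge4$ be even. If countably many shadows of block size $b$ contained in $\B_{n,d}$ cover $\C_{n,d}$, then $b\ge d/2+1$.
\end{proposition}

\proof As in Theorem \ref{thm:main} we may assume $n=2$. Put $k:=d/2$, $f_s:=(x_1-sx_2)^d+\|x\|^2$ and $\gamma_a(t):=(a,1)/t$. One of the shadows contains $f_s$ for a set of $s$ of positive measure. Lemma \ref{lem:obstr} with $j=d$ gives $(a-s)^{2k}=\sum_ip_i(s,a)^2$ on $U'\times U'$. Hence $p_i=(a-s)^k\tilde p_i$ with analytic $\tilde p_i$ and $\sum_i\tilde p_i^2=1$. Fix $s_0\in U'$ and an index $i$ with $\tilde p_i(s_0,s_0)\ne0$. The entries of the matrix $\big(\partial_s^\mu\partial_a^\nu p_i(s_0,s_0)\big)_{0\le\mu,\nu\le k}$ vanish for $\mu+\nu<k$ and are nonzero for $\mu+\nu=k$. So its rank is $k+1$. Since $p_i$ is a sum of $b$ products $\varphi(s)\psi(a)$, this rank is at most $b$. \qed

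\begin{remark}\rm
For a fixed support, the strict inequalities of \cite{BS,BSe} define open sets of coefficients, which are countable unions of polytopes. The sums of non-negative circuit polynomials of bounded degree, which include the sums of coercive circuits, form a shadow of block size two \cite{Ave}. Block size two is preserved when fixed multipliers, affine constraints or auxiliary variables are added. By Proposition \ref{prop:blocks}, no countable family of such conditions captures all coercive bivariate quartics.
\end{remark}

\section{Final remarks}\label{sec:fin}

By Theorems \ref{thm:forms} and \ref{thm:main}, coercivity of polynomials in $n$ variables has a semidefinite characterization exactly when non-negativity of polynomials of the same even degree in $n-1$ variables has one. In the plane, Theorem \ref{thm:plane} turns the search for a coercive member of an affine family of polynomials into a semidefinite feasibility problem of polynomial size, with no assumption on the Newton polytope. The representations for $(n,d)=(3,4)$ and in Theorem \ref{thm:sets} a) rest on degree bounds in the real Nullstellensatz, and our proofs give no useful estimate of their size.

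The negative results concern conditions that are jointly affine in $f$ and the auxiliary variables, as is needed when $f$ is itself an unknown. They are compatible with the hierarchy of Ahmadi and Zhang \cite{AZ}, which certifies every \emph{given} coercive polynomial but multiplies $f$ by unknown polynomials.

One question is left open. The sets $\C_{3,6}$ and $\C_{4,4}$ are not shadows, but we do not know whether they are countable unions of shadows. The polynomials that rule this out for $\B_{3,6}$ and $\B_{4,4}$ are constant along a line, and making them coercive raised the degree by two.

\end{document}
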